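# How many time steps must a maintenance commitment specify? An exact threshold for stationary finite-state providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic maintenance commitment $(T,p)$ promises that a condition will survive until time $T$ with probability at least $p$. Zhang, Durfee and Singh asked how many time steps such a commitment must specify to bound the recipient's suboptimality. We answer this question in their single-toggle model, for providers that follow a stationary policy on at most $n$ states. Risk is the minimax suboptimality, relative to the value of the condition, of a recipient that plans deterministically for a model consistent with the commitment.

Fix $n\ge2$ and $0<p<1$, and let $T\ge n^2$. Suppose survival probabilities are reported exactly at $k$ time steps chosen in advance, including $T$. The risk is $\Theta(\log T)$ for $k\le 2n-3$, positive but bounded independently of $T$ for $k=2n-2$, and zero for $k\ge2n-1$. If instead the reports have tolerance $\eta\to0$ with $\log(1/\eta)=o(\log T)$, then for every fixed $k$ the risk is asymptotic to
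$$\frac{(n-1)(1-p)}{e\,k\ln(1/p)}\,\ln T .$$
A three-state example shows that stationarity cannot be dropped.

*Keywords:* Probabilistic commitment; Maintenance commitment; Planning under uncertainty; Minimax lower bound; Phase-type distribution

## 1. Introduction

### 1.1. Motivation

Cooperating agents often exchange promises instead of complete plans. A cleaning robot might tell a delivery robot that a door will stay open until noon with probability 0.9. This leaves the first robot, the *provider*, free to organize its work. The second robot, the *recipient*, must guess when the door is likely to close.

Zhang, Durfee and Singh [1] studied the cost of this guess. Let $\Delta$ be the value to the recipient of having the condition always hold rather than never hold. For a commitment to *achieve* the condition, they proved that a pessimistic guess loses at most $\Delta$. For a commitment to *maintain* it, each of their five strategies can lose more. They proposed specifying intermediate probabilities, and asked how many time steps, and which ones, would secure a bound.

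Their Theorem 4 realizes the adversarial behaviors by a provider with $T+1$ states, which effectively counts to the worst moment. Many agents instead run a small, fixed controller for a long time. Such a controller cannot time a late event precisely, so the detail required of it should depend on its size. We determine that dependence.

### 1.2. Contributions

Our main result is that ***for a stationary $n$-state provider that reports exact probabilities, $2n-2$ time steps are necessary and sufficient for a risk bound independent of the commitment time.*** Section 2 defines the model and the risk. For fixed $n\ge2$ and $0<p<1$, with $T\ge n^2$, there are three regimes.

| Time steps specified, including $T$ | Minimax risk | A schedule that attains it |
|---|---|---|
| $k\le 2n-3$ | $\Theta(\log T)$ | any |
| $k=2n-2$ | positive and $O(1)$ | $1,\dots,2n-3,\ T$ |
| $k\ge 2n-1$ | $0$ | any containing $1,\dots,2n-2,\ T$ |

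The lower bounds hold for every schedule and every interpretation, even one tailored to the recipient's environment. The upper bounds use interpretations that ignore the environment. In the first regime, even an arbitrary randomized policy can be made to lose $(p-o(1))\Delta$.

Section 4 examines the two hypotheses. For rounded reports we find the leading constant of the risk for every fixed $k$, including the ordinary commitment $k=1$. For providers that may consult a clock, we show that three states already defeat the bounds above.

### 1.3. Related work

The closest work is [1] and its conference version [2], which give counterexamples to particular strategies and leave the number of time steps open. Congeduti, Mey and Oliehoek [3] bound the loss from a given approximate influence in terms of its prediction error, the horizon and the largest reward. We instead optimize over approximations and normalize by $\Delta$, as in [1].

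The toggling time of a stationary provider has a discrete phase-type distribution [4]. Norris, Peres and Zhai [5] proved that a hitting time in an $n$-state chain equals $t$ with probability at most $n/t$. They also gave a cycle, due to Kozma and Zeitouni, that attains this order. Lemmas 3 and 4 below are localized variants of their bound, and Theorem 4 uses that cycle.

The classical Prony–Padé argument identifies a recurrence of order $n$ from $2n$ consecutive terms. Here it gives zero risk from the $2n$ time steps $1,\dots,2n-1,T$. Theorem 3 saves one step. Theorems 1 and 2, the main work, concern schedules too short to identify the provider.

We also borrow Shtarkov's idea of normalizing the upper envelope of a family of distributions [6], the Markov–Krein theory of moments [7], and the maximal-determinant basis known as an Auerbach basis or barycentric spanner [8].

## 2. Preliminaries

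Throughout, $n\ge2$, $0<p<1$ and $T\ge n^2$. We write
$$\Lambda=\ln(1/p),\qquad \varepsilon=\frac{n}{pT}.$$

### 2.1. Commitment semantics

We use the model of [1]. The recipient's *environment* is a finite Markov decision process with horizon $H\ge T$ and states $(l,u)$. The local state $l$ includes the time, and its transitions depend on $(l,u)$ and the action. A reward $R(l_t,u_t)$ is collected at each time $t=1,\dots,H$.

The feature $u$ is exogenous. It starts at $u^+$ and toggles at most once, to $u^-$, at a time $\tau$. An *influence* is a law for $\tau$, described by
$$P(t)=\Pr(\tau=t),\qquad S(t)=\Pr(\tau>t),\qquad h(t)=P(t)/S(t-1).$$
We call $h$ the *hazard*. We retain the three assumptions of [1].

**Assumption 1.** $R(l,u^+)\ge R(l,u^-)$ for every $l$.

**Assumption 2.** For every influence, some optimal policy chooses in each state $(l,u^-)$ an action whose local transition law is the same in $(l,u^+)$.

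**Assumption 3.** The true influence has $S(T)=p$, and $u=u^-$ after time $T$.

Let $v_P^\pi$ be the value of policy $\pi$ under influence $P$, and let $v_P^*$ be the optimal value. Let $v^+$ and $v^-$ be the optimal values when $u$ is always $u^+$ and always $u^-$, and put $\Delta=v^+-v^-$. Lemma 1 of [1] states that every influence satisfies
$$v^-\le v_P^*\le v^+. \tag{1}$$

Write $V^-(l)$ for the optimal value from $(l,u^-)$. The optimal value from $(l,u^+)$ is at least $V^-(l)$. Indeed, acting as if the toggle had occurred gives the same local dynamics by Assumption 2, and no smaller rewards by Assumption 1.

### 2.2. Finite-state providers and detailed specifications

A *stationary $n$-state provider* moves among at most $n$ states by a time-homogeneous Markov chain until it toggles $u$ or the commitment expires. Any controller memory counts toward $n$. Its initial state may be random, and the recipient observes only $u$. Thus
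$$S(t)=\alpha A^t\mathbf 1\qquad(0\le t\le T) \tag{2}$$
for a probability vector $\alpha$ and a substochastic $n\times n$ matrix $A$. Let $\mathcal P_n$ be the set of such influences that satisfy Assumption 3.

When analyzing a chain, we let it run forever, so that (2) holds for all $t$ and $\tau=\infty$ is possible. This changes nothing up to time $T$.

A *schedule* is a sequence $0=t_0<t_1<\dots<t_k=T$. Given *reports* $r=(r_1,\dots,r_k)$ and a *tolerance* $\eta\ge0$, the recipient knows that the true influence lies in
$$\mathcal F(r)=\{P\in\mathcal P_n:\ |S(t_j)-r_j|\le\eta\text{ for }1\le j\le k\}.$$
The ordinary commitment is the case $k=1$.

### 2.3. The approximate influence and its risk

An approximate influence $\widehat P$ is *admissible* if $\widehat S(T)\ge p$. The recipient follows a deterministic policy that is optimal for $\widehat P$ at every state. This includes re-planning after an unexpected toggle.

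**Definition 1.** For a nonempty set $\mathcal F$ of true influences,
$$\operatorname{Risk}(\mathcal F)=\sup_{\text{environment}}\ \inf_{\widehat P,\pi}\ \sup_{P\in\mathcal F}\frac{v_P^*-v_P^\pi}{\Delta}.$$
The environment satisfies Assumptions 1 and 2 and has $\Delta>0$. The infimum is over admissible $\widehat P$ and deterministic policies $\pi$ optimal for $\widehat P$. The *minimax risk* is
$$\rho(k,\eta)=\min_{\text{schedule}}\ \sup_{r:\,\mathcal F(r)\ne\emptyset}\operatorname{Risk}(\mathcal F(r)).$$

## 3. Bounds for exact specifications

### 3.1. Risk and the envelope

Define the *envelope* of $\mathcal F$ and its *weight* by
$$\bar P(t)=\sup_{P\in\mathcal F}P(t),\qquad W=\sum_{t=1}^T\bar P(t).$$

**Lemma 1.** *Let $\mathcal F$ be a nonempty set of true influences.*

*(a) $W/\Lambda-2\le \operatorname{Risk}(\mathcal F)\le W/\Lambda+1$.*

*(b) If $W>1$, there is an environment in which every policy, even a randomized one, has worst-case suboptimality at least $\big(p-2/(\sqrt W-1)\big)\Delta$.*

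*(c) If $\mathcal F$ has two distinct members, then $\operatorname{Risk}(\mathcal F)>0$.*

**Proof.** *Upper bound in (a).* Use the hazards
$$\hat h(t)=1-\exp\big(-\Lambda\bar P(t)/W\big)\qquad(t\le T),$$
followed by a certain toggle at $T+1$. Then $\widehat S(T)=p$. Let $\pi$ be any optimal policy for this influence, with value function $\widehat V$. Let $(l_t)$ be the local process under $\pi$ while $u$ remains $u^+$. Define
$$f_t=\mathbb E\Big[\sum_{s=1}^{t-1}R(l_s,u^+)+R(l_t,u^-)+V^-(l_t)\Big],$$
$$F_t=\mathbb E\Big[\sum_{s=1}^{t}R(l_s,u^+)+\widehat V(l_t,u^+)\Big].$$
So $f_t$ is the value of $\pi$ given $\tau=t$.

By Section 2.1, $f_t\le F_t$. The Bellman equation gives $F_{t-1}=\hat h(t)f_t+(1-\hat h(t))F_t$. Together with (1), these imply
$$v^-\le F_0\le\dots\le F_T\le v^+.$$

Let $P\in\mathcal F$. Whenever $P(t)>0$, we have
$$f_t=F_{t-1}-\frac{1-\hat h(t)}{\hat h(t)}(F_t-F_{t-1})\quad\text{and}\quad P(t)\,\frac{1-\hat h(t)}{\hat h(t)}\le\frac W\Lambda,$$
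where the inequality uses $e^x-1\ge x$. Hence
$$v_P^\pi=\sum_{t\le T}P(t)f_t+pF_T\ \ge\ v^--\frac W\Lambda\Delta .$$
Since $v_P^*\le v^+$, the upper bound follows.

*A betting environment.* Let $H=T$, and choose a nonempty $B\subseteq\{1,\dots,T\}$ and losses $L_t>0$. The recipient is initially idle. At time $t-1$, if $t\in B$, it may enter a betting state. That state pays $1$ if $u_t=u^+$ and $-L_t$ otherwise, and then leads to an absorbing state. All other rewards are zero. Assumptions 1 and 2 hold, and $\Delta=1$. The policy that bets on time $t$ if $u_{t-1}=u^+$ has value
$$S(t)-P(t)L_t=S(t-1)\big(1-h(t)-h(t)L_t\big). \tag{3}$$

*Lower bound in (a).* We may assume $W/\Lambda>1$. Fix $0<K<W/\Lambda-1$, and take $B=\{t:\bar P(t)>0\}$ and $L_t=K/\bar P(t)$. If an admissible $\widehat P$ made (3) nonpositive for every $t\in B$, then
$$\Lambda\ge\sum_{t\in B}\ln\frac1{1-\hat h(t)}\ge\sum_{t\in B}\ln\Big(1+\frac{\bar P(t)}K\Big)\ge\frac W{K+1}>\Lambda .$$
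So the optimal value for $\widehat P$ is positive. Every deterministic optimal policy therefore bets on some fixed time $t$ if no toggle precedes it. Its true value is at most $1-P(t)L_t$, whereas $v_P^*\ge0$. Its worst-case suboptimality is thus at least $K-1$. Let $K\to W/\Lambda-1$.

*(b)* Fix $P_0\in\mathcal F$. Some $t\le T$ has $\bar P(t)>0$ and $\bar P(t)\ge WP_0(t)$. Take $B=\{t\}$ and $L_t=\sqrt W/\bar P(t)$. Suppose a policy bets with probability $b$ when $u_{t-1}=u^+$. Its worst-case suboptimality is at least $b(\sqrt W-1)$, so we may assume $b\le1/(\sqrt W-1)$. Under $P_0$, the bet is worth between $p-1/\sqrt W$ and $1$. The suboptimality there is at least $p-1/\sqrt W-b$.

*(c)* Two distinct members have different hazards at some $t\le T$. Take $B=\{t\}$, and choose $L_t$ so that (3) is positive for one and negative for the other. □

The upper-bound argument works with any majorant of $\bar P$ in its place. The lower-bound argument in (a) works with any nonnegative minorant.

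### 3.2. Two properties of finite-state providers

Let $X_0,X_1,\dots$ be the provider's states before toggling. Let $q_z$ be the probability of returning to $z$ from $z$, and let $\lambda$ be the spectral radius of $A$. Keeping the commitment requires a long-lived state.

**Lemma 2.** *If $S(T)=p$, then $1-q_z\le\varepsilon$ for some state $z$, and $1-\lambda\le\varepsilon$.*

**Proof.** The expected number of visits to $z$ is at most $\sum_{t\ge0}A^t(z,z)=1/(1-q_z)$. These expectations sum to $\mathbb E\tau\ge pT$, so one of them is at least $1/\varepsilon$. Since $A$ is nonnegative, $A^t(z,z)\le\lambda^t$, which gives the second claim. □

Next we bound $P(t)$ by the probability of toggling on the time scale $t$. Define
$$\varphi(w)=\sum_{m\ge1}P(m)(1+w)^{-m},\qquad \psi(t)=\varphi(1/t)-\varphi(2/t)\in[0,1].$$

**Lemma 3.** *Every $n$-state chain satisfies, for $t\ge2n$,*
$$P(t)\le\frac{4n}{t^2}\sum_{m<t}mP(m)\le\frac{48n}{t}\psi(t). \tag{4}$$
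*Moreover, $P(t)\le4n/t$ for all $t\ge1$, and $\sum_{t\ge1}\psi(t)/t\le2$.*

**Proof.** On the event $\tau=t$, convexity shows that at least $t(t-n)/(2n)\ge t^2/(4n)$ pairs $0\le s<s+d<t$ have $X_s=X_{s+d}$. For each pair,
$$\Pr(X_s=X_{s+d},\tau=t)=\sum_z(\alpha A^s)(z)\,A^d(z,z)\,{\Pr}_z(\tau=t-s-d)\le P(t-d).$$
There are $t-d$ pairs with difference $d$. Summing gives the first inequality in (4). It implies $P(t)\le4n/t$, which is trivial for $t<2n$.

The second inequality in (4) holds because, for $m<t$,
$$(1+1/t)^{-m}-(1+2/t)^{-m}\ge e^{-1}\big(1-e^{-m/(t+2)}\big)\ge\frac m{12t}.$$

Finally, $\psi(t)=\int_{1/t}^{2/t}|\varphi'(w)|\,dw$ and $\int_0^\infty|\varphi'|\le1$. For each $w$, the sum of $1/t$ over the integers in $[1/w,2/w]$ is at most 2. Exchanging sum and integral proves the last claim. □

### 3.3. Failing to bound risk with $2n-3$ time steps

A probability measure $\nu$ on $[0,1]$ with at most $n$ atoms defines an $n$-state provider with diagonal $A$ and $S(t)=\int x^t\,d\nu$, where $0^0=1$. By Descartes' rule of signs, $x^{t_0},\dots,x^{t_k}$ is a Chebyshev system on $[0,1]$. The theory of principal representations [7, Chapter II, Sections 2–3] therefore gives the following.

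**Fact (Markov–Krein).** *Every finite nonnegative measure on $[0,1]$ has the same moments of orders $t_0,\dots,t_k$ as a nonnegative measure with at most $\lfloor k/2\rfloor+1$ atoms. If $k$ is even and the given measure has infinite support, there are two distinct such measures.*

**Theorem 1.** *If $k\le2n-3$, then*
$$\frac{1-p}{e(k+1)\Lambda}\ln\frac T{1+\Lambda}-2\ \le\ \rho(k,0)\ \le\ 1+\frac{4n(1+\ln T)}\Lambda .$$
*Moreover, for fixed $n,p$ and $T\to\infty$, every schedule has reports and an environment for which every randomized policy has worst-case suboptimality at least $(p-o(1))\Delta$.*

**Proof.** The upper bound follows from Lemmas 1 and 3.

For the lower bound, we use one state to toggle on a chosen time scale and the other states to conceal that choice. Fix a schedule and let $T'=\lfloor T/(1+\Lambda)\rfloor$, which we may assume is positive. For $1\le t\le T'$, put $x_t=1-1/t$, so that $x_t^T\le p$. Write $\mathbf v(x)=(x^{t_0},\dots,x^{t_k})$.

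Among the vectors $\mathbf v(x_t)$, choose a basis $\mathbf v(y_1),\dots,\mathbf v(y_d)$ of their span with maximal absolute determinant in that span. Then $d\le k+1$. By Cramer's rule, for every $t\le T'$,
$$\mathbf v(x_t)=\sum_{i=1}^d c_{t,i}\,\mathbf v(y_i),\qquad |c_{t,i}|\le1 .$$
Define
$$\nu=\frac\beta d\sum_i\delta_{y_i}+(1-\beta)\delta_1,\qquad \beta=\frac{1-p}{1-d^{-1}\sum_iy_i^T}\in[1-p,1].$$
This probability measure has $\int x^T d\nu=p$. Let the reports be $r_j=\int x^{t_j}d\nu$.

For each $t\le T'$, the measure
$$\nu_t=\frac\beta d\sum_i(1-c_{t,i})\delta_{y_i}+(1-\beta)\delta_1$$
is nonnegative, and $\frac\beta d\delta_{x_t}+\nu_t$ has the same moments of orders $t_0,\dots,t_k$ as $\nu$. By the Fact, we may replace $\nu_t$ by a measure with at most $\lfloor k/2\rfloor+1\le n-1$ atoms.

The result is an $n$-state provider with exactly the reports $r$. It satisfies
$$P(t)\ge\frac\beta d\cdot\frac1t\Big(1-\frac1t\Big)^{t-1}\ge\frac{1-p}{e(k+1)t}. \tag{5}$$
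The reports do not depend on $t$, so
$$W\ge\frac{1-p}{e(k+1)}\ln\frac T{1+\Lambda}.$$
Parts (a) and (b) of Lemma 1 finish the proof. □

The minorant (5) is the same for all schedules. One environment therefore gives the logarithmic lower bound for all of them, and choosing the schedule after seeing that environment does not help.

### 3.4. Bounding risk with $2n-2$ time steps

One more report still cannot always identify the provider. It does, however, confine all consistent providers to nearly the same time scales.

**Theorem 2.** *There is an absolute constant $C$ such that*
$$0<\rho(2n-2,0)\le1+\frac{Cn\ln(2n/p)}\Lambda .$$
*The upper bound holds for the schedule $1,\dots,2n-3,T$.*

**Proof.** *Positivity.* The density $ax^{a-1}$ on $(0,1]$, with $a=pT/(1-p)$, has $T$-th moment $p$. For any schedule with $k=2n-2$, the Fact gives two distinct measures with at most $n$ atoms that match its scheduled moments. By the Vandermonde determinant, their moments differ at some order $t\le2n-1\le T$. Apply Lemma 1(c).

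For the upper bound, fix reports for the stated schedule and consider all $n$-state chains consistent with them.

*Step 1: a reference chain.* The eigenvalues $\mu_1,\dots,\mu_n$ of $I-A$, listed with multiplicity, have nonnegative real parts. By Perron–Frobenius and Lemma 2, we may take $\mu_1=1-\lambda\in[0,\varepsilon]$. Put $\delta=\min_{i\ge2}|\mu_i|$ and
$$\theta=\max\{\varepsilon,\ \inf\delta\},$$
where the infimum is over all consistent chains. Fix a consistent *reference chain* with $\delta\le2\theta$, and mark its quantities by the subscript 0.

*Step 2: comparing two chains.* Let $\chi(w)=\prod_i(w+\mu_i)$. For $w>0$,
$$\sum_{t\ge0}\frac{S(t)}{(1+w)^{t+1}}=\alpha\big((1+w)I-A\big)^{-1}\mathbf1=\frac{N(w)}{\chi(w)},\qquad \varphi(w)=1-\frac{wN(w)}{\chi(w)},$$
where $N$ is a polynomial.

Any consistent chain has $S(t)=S_0(t)$ for $t\le2n-3$. Hence $N/\chi-N_0/\chi_0=O(w^{-(2n-1)})$ as $w\to\infty$. Since $Y=\chi\chi_0$ has degree $2n$, it follows that
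$$D(w):=\varphi(w)-\varphi_0(w)=\frac{w\,\ell(w)}{Y(w)},\qquad \ell(w)=a+bw, \tag{6}$$
for some real $a,b$. Because $|D|\le1$, we have $|\ell(w)|\le Y(w)/w$.

For $w>0$, $Y(w)$ is the product of $|w+\mu|$ over the $2n$ eigenvalues of the two chains. Each factor is nondecreasing in $w$ and is at least $\max\{w,|\mu|\}$.

*Step 3: short time scales.* Both $|\ell(\theta)|$ and $|\ell(2\theta)|$ are at most $Y(2\theta)/\theta$. By linear extrapolation,
$$|\ell(w)|\le2wY(2\theta)/\theta^2\qquad(w\ge2\theta).$$
At least three eigenvalues have modulus at most $2\theta$: the eigenvalue $\mu_1$ of each chain, and a second eigenvalue of the reference chain. Thus $Y(2\theta)/Y(w)\le(4\theta/w)^3$, and
$$|D(w)|\le128\,\theta/w\qquad(w\ge2\theta). \tag{7}$$

*Step 4: long time scales.* Suppose $\theta>\varepsilon$. Then two eigenvalues lie in $[0,\varepsilon]$, and the other $2n-2$ have modulus at least $\theta$. Differentiating (6) gives
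$$wD'(w)=-\frac{aw}{Y(w)}+D(w)\Big(2-\sum_\mu\frac w{w+\mu}\Big).$$
The expression in parentheses has modulus at most $2\varepsilon/w+2nw/\theta$. Also,
$$|a|=|2\ell(\varepsilon)-\ell(2\varepsilon)|\le3Y(2\varepsilon)/\varepsilon,$$
and $Y(2\varepsilon)/Y(w)\le(3\varepsilon/w)^2$ for $w\ge2\varepsilon$. For such $w$, therefore, $|wD'(w)|\le29\varepsilon/w+2nw/\theta$. Integrating gives
$$|D(w)-D(2w)|\le15\varepsilon/w+2nw/\theta\qquad(w\ge2\varepsilon). \tag{8}$$

*Step 5: summing the envelope.* Set $w=1/t$. By (7) and (8), every consistent chain satisfies $\psi(t)\le\psi_0(t)+\gamma(t)$, where
$$\gamma(t)=\begin{cases}192\,\theta t,& t\le1/(2\theta),\\ 15\varepsilon t+2n/(\theta t),& n/\theta\le t\le1/(2\varepsilon),\\ 1,&\text{otherwise.}\end{cases}$$
The second range is empty unless $\theta>\varepsilon$, so Step 4 applies whenever it is needed.

The first two ranges contribute at most $96$ and $12$ to $\sum_{t\le T}\gamma(t)/t$. The remaining times lie in $(1/(2\theta),n/\theta)$ or $(1/(2\varepsilon),T]$. These intervals have endpoint ratios $2n$ and $2n/p$, so they contribute at most $2+2\ln(2n/p)$. Lemma 3 now gives
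$$W\le2n+48n\sum_{t\le T}\frac{\psi_0(t)+\gamma(t)}t\le2n+48n\big(112+2\ln(2n/p)\big).$$
Apply Lemma 1(a). □

### 3.5. Removing risk with $2n-1$ time steps

**Theorem 3.** *Exact reports at $1,\dots,2n-2,T$ determine a member of $\mathcal P_n$. Hence $\rho(k,0)=0$ for $2n-1\le k\le T$.*

**Proof.** Take two chains with the same reports. For $i=1,2$, write
$$\sum_{t\ge0}S_i(t)z^t=\frac{U_i(z)}{Q_i(z)},\qquad Q_i(z)=\det(I-zA_i),\qquad\deg U_i\le n-1.$$
The polynomial $U_1Q_2-U_2Q_1$ has degree at most $2n-1$ and is divisible by $z^{2n-1}$. So
$$U_1Q_2-U_2Q_1=bz^{2n-1} \tag{9}$$
for some $b$. We must show that $b=0$. Suppose not.

For $t\ge2n-1$ we have $S_1(t)-S_2(t)=b\,c_{t-2n+1}$, where
$$\sum_{m\ge0}c_mz^m=\frac1{Q_1Q_2}=\exp\Big(\sum_{j\ge1}\big(\operatorname{tr}A_1^j+\operatorname{tr}A_2^j\big)\frac{z^j}j\Big).$$
All traces are nonnegative. Therefore $c_m\ne0$ exactly when $m$ is a nonnegative integer combination of lengths of simple cycles in the two transition graphs. These lengths are at most $n$. Each graph has a cycle, since $S_i(T)>0$ and $T\ge n$. Let $g$ be the greatest common divisor of all the lengths.

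If $g=1$, Schur's bound [9] says that every integer $m\ge(n-1)^2$ is such a combination. Since $T-2n+1\ge(n-1)^2$, we obtain $S_1(T)\ne S_2(T)$, a contradiction.

If $g\ge2$, then $S_1$ and $S_2$ agree on an entire residue class modulo $g$. Both are nonincreasing, so their generating series have the same radius of convergence. By (9) and $Q_i(0)=1$, the polynomials $U_i$ and $Q_i$ have no common root. The radius for chain $i$ is therefore the reciprocal of its spectral radius, which is a root of $Q_i$ by Perron–Frobenius. So $Q_1$ and $Q_2$ share a positive root, contradicting (9).

Thus the reports identify the true influence, and planning for it incurs no suboptimality. □

### 3.6. Summary

With exact reports, the dependence on $T$ disappears at $2n-2$ time steps and the risk itself disappears at $2n-1$. In both cases it suffices to supplement the commitment with the earliest time steps.

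## 4. Rounded specifications and time-dependent providers

### 4.1. Risk with rounded reports

The preceding schedules exploit very small differences between early probabilities. To determine the risk when those differences are rounded away, we need a sharper estimate than Lemma 3.

**Lemma 4.** *Consider an $n$-state chain with $S(T)=p$. For integers $0\le s<t$ and $J\ge1$, and for $0<\zeta<1$,*
$$(t-s-nJ)P(t)\le\varepsilon t+(n-1)\Big(1+\frac1J\Big)^{-J}\zeta^{-t}\sum_{m>s}P(m)\zeta^m .$$

**Proof.** Let $N_z$ count the visits to $z$ at times in $[s,\tau)$. On $\tau=t$ we have $\sum_zN_z=t-s$.

Fix $z$. Write its first-return law as $q_zf$, where $f$ is a probability distribution on the positive integers. Put $g(y)=\Pr(N_z=1,\tau=y)$. Splitting a trajectory at its visits to $z$ gives
$$\Pr(N_z=j,\tau=t)=\sum_yg(y)\,q_z^{j-1}f^{*(j-1)}(t-y).$$
Summing over $j$ and $t$ shows that $\sum_yg(y)\le(1-q_z)\Pr(s<\tau<\infty)$. Also, $\sum_jf^{*(j-1)}(d)\le1$ for every $d$, because a strictly increasing random walk visits $d$ at most once. Hence, for any set $\mathcal J$ of positive integers,
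$$\mathbb E[N_z;\ N_z\in\mathcal J,\ \tau=t]\le\sup_{j\in\mathcal J}\big\{j(1-q_z)q_z^{j-1}\big\}\Pr(s<\tau<\infty). \tag{10}$$

For the state supplied by Lemma 2, taking $\mathcal J=\{1,\dots,t\}$ gives $\mathbb E[N_z;\tau=t]\le\varepsilon t$.

For each other state, the event $N_z\le J$ contributes at most $JP(t)$. For $N_z>J$, apply (10) to the chain that is independently killed with probability $1-\zeta$ at each step, where killed trajectories never toggle. Killing multiplies the probability of each trajectory with $\tau=m$ by $\zeta^m$. Finally, for $j>J$ and any $q\in[0,1]$,
$$j(1-q)q^{j-1}\le(1-1/j)^{j-1}\le(1+1/J)^{-J}.$$
Summing over the states proves the lemma. □

**Theorem 4.** *(a) Fix $n$, $p$ and $k$. Let $T\to\infty$, with $\eta\to0$ and $\ln(1/\eta)=o(\ln T)$. Then*
$$\rho(k,\eta)=(1+o(1))\,\frac{(n-1)(1-p)}{e\,k\,\Lambda}\,\ln T .$$
*The schedule $t_j=\lceil T^{j/k}\rceil$ attains this. For $k=1$, the formula holds for every tolerance, including zero.*

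*(b) If $k=\lceil\log_2T\rceil+1$ and $\eta\le1/k$, then $\rho(k,\eta)\le1+82n/\Lambda$.*

**Proof.** By Lemma 1, it suffices to estimate $W$.

*Lower bound in (a).* Every schedule has an index $j$ for which $a=\max\{t_{j-1},1\}$ and $b=t_j$ satisfy $b/a\ge T^{1/k}$. Let the reports be $1$ before $t_j$ and $p$ from $t_j$ on. Take $T$ large enough that $\eta\le p$.

Fix an integer $t$ with $na/\eta\le t\le\eta b/2$, and put $m=n-1$ and $i=\lceil t/m\rceil$. Consider a deterministic cycle on $m$ states that toggles with probability $1/i$ at each positive time congruent to $t$ modulo $m$. By time $s$ it has had between $s/m-1$ and $s/m+1$ opportunities to toggle. Since $t/m\le i\le2t/m$, its survival function $\sigma$ satisfies
$$1-\sigma(s)\le\frac{s+m}t,\qquad\sigma(s)\le e^{1-s/(2t)}\le\frac{2t}s .$$
In particular, $1-\sigma(t_{j-1})\le\eta$ and $\sigma(b)\le\eta$.

Start in this cycle with probability $\beta=(1-p)/(1-\sigma(T))\in[1-p,1]$, and otherwise in one additional state that never toggles. This provider has $S(T)=p$ and matches every report within $\eta$. It also has
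$$P(t)=\frac\beta i\Big(1-\frac1i\Big)^{i-1}\ge\frac{(1-p)(n-1)}{e(t+n)}.$$
Summing over the allowed $t$ gives
$$W\ge\frac{(1-p)(n-1)}e\Big(\frac{\ln T}k-2\ln\frac1\eta-O(1)\Big).$$

*Upper bound in (a).* Fix reports, and let $M_j$ be the supremum of $S(t_{j-1})-S(t_j)$ over $\mathcal F(r)$. Comparison with any one member gives
$$\sum_jM_j\le1-p+4k\eta. \tag{11}$$

Use the stated schedule and fix an integer $K>n+1$. Suppose $K^2\max\{t_{j-1},1\}\le t\le t_j/K^2$. Lemma 4, with $s=t_{j-1}$, $J=K$ and $\zeta=e^{-1/(Kt)}$, gives
$$\Big(1-\frac{n+1}K\Big)tP(t)\le\frac n{pK^2}+(n-1)\Big(1+\frac1K\Big)^{-K}e^{1/K}\big(M_j+e^{-K}\big).$$
Thus $t\bar P(t)\le(n-1)M_j/e+\xi_K$, where $\xi_K\to0$ as $K\to\infty$, uniformly in $T$ and the reports.

The remaining times lie in at most $2k$ intervals with endpoint ratio $K^2$. Since $\bar P(t)\le4n/t$, they contribute $O(nk\ln K)$ to $W$. The sum of $1/t$ over each $(t_{j-1},t_j]$ is $k^{-1}\ln T+O(1)$. By (11),
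$$W\le\Big(\frac{(n-1)(1-p+4k\eta)}{ek}+\xi_K\Big)\ln T+O_K(1).$$
Let $T\to\infty$ and then $K\to\infty$. When $k=1$, every nonempty $\mathcal F(r)$ equals $\mathcal P_n$, so the tolerance is irrelevant.

*(b)* Use the powers of two below $T$, followed by $T$. Every integer in $(t_{j-1},t_j]$ exceeds $t_j/2$. For $2n\le t\le T$, (4) therefore gives
$$\bar P(t)\le\frac{4n}{t^2}\sum_{j:\,t_j<2t}t_jM_j .$$
Since $\sum_{t>t_j/2}t^{-2}\le4/t_j$, inequality (11) yields $W\le2n+16n(1+4k\eta)\le82n$. □

For the ordinary commitment, the *harmonic* interpretation, with $-\ln(1-\hat h(t))$ proportional to $1/t$ and $\widehat S(T)=p$, attains the optimal order. It arises from the majorant $4n/t$ in Lemma 1, and it requires no knowledge of $n$.

In contrast, the constant toggling strategy of [1] has $\hat h(1)\le\Lambda/T$. By (3), it accepts a bet on time 1 with any loss below $T/\Lambda-1$. A two-state provider with $P(1)=1-p$ then causes suboptimality $\Omega(T)\Delta$, for fixed $p$.

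### 4.2. Providers that consult a clock

The bounds above concern stationary policies. A small provider MDP alone is not enough, as the following strengthening of [1, Theorem 4] for maintenance shows.

**Theorem 5.** *For each $t\in\{1,\dots,T\}$, there is a three-state provider MDP with time-invariant rewards and transitions, and horizon $T+1$, in which every optimal commitment-respecting policy has $P(t)=1-p$ and $P(T+1)=p$. Against these providers, every schedule of $k$ exact reports has worst-case risk at least $(1-p)T/(k\Lambda)-2$.*

**Proof.** The initial state has $u=u^+$ and reward 0. There the provider may wait or move to a second state. The second state moves with probability $1/2$ per step to an absorbing third state. Both have $u=u^-$, and their rewards are $1-\xi$ and $-\xi$, where $\xi=\frac34\,2^{-(T+1-t)}$.

Toggling at time $m$ earns
$$\sum_{i=0}^{T+1-m}(2^{-i}-\xi).$$
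The summands are positive for $i\le T+1-t$ and negative afterward, so $m=t$ is the unique best time. Toggling at $T+1$ is strictly better than never toggling. Under the constraint $\Pr(\tau\le T)\le1-p$, the stated law is therefore the unique optimum.

Some interval $(t_{j-1},t_j]$ contains at least $T/k$ times. The corresponding providers give identical reports and have envelope weight at least $(1-p)T/k$. Apply Lemma 1(a). □

## 5. Conclusion

For stationary $n$-state providers, we have determined how many exactly reported time steps a maintenance commitment needs: $2n-2$ for a risk bound independent of $T$, and $2n-1$ for zero risk. Precision changes the answer. Under the rounding of Theorem 4, no fixed number suffices, and geometric spacing is asymptotically optimal.

Risks above 1 concern recipients that plan for an admissible influence, as in [1]. A recipient that ignores the commitment and acts as if the condition had failed loses at most $\Delta$. Theorem 1 shows that, below the threshold, no policy improves that worst-case guarantee beyond $(p-o(1))\Delta$.

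We have not determined the sharp dependence on $n$ and $k$ in Theorem 1, or the effect of choosing each time step after hearing the earlier reports.
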